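\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Cal}{\operatorname{CalErr}}
\newcommand{\tO}{\widetilde O}

\title{Efficient Sequential Calibration with the Optimal Exponent\\ in $O(T^{0.275})$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax error of sequential binary calibration is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*<2/3$, and this exponent is known to be attainable in near-linear time and $O(T^{1/3})$ space. We give a near-linear-time forecaster that uses $M$ bits of memory and has expected error $T^{\gamma^*}+(T/M)^{4/5}$, both up to a factor $T^\eta$ for any fixed $\eta>0$. Thus $O(T^{0.275})$ bits suffice for the optimal exponent. We also prove that every forecaster with $M$ bits has error at least $T^{2/3-o(1)}M^{-1/3}$. For every $\mu>0$, the $T^{2/3}$ barrier can be broken with $T^\mu$ bits, but it cannot be broken with $T^{o(1)}$ bits.

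The forecaster deliberately enlarges its errors on a coarse grid until they form a staircase with a short description. On finer grids it stores the errors sparsely and periodically forgets them.
\end{abstract}

\section{Introduction}

A probability forecast can be taken at face value only if it is calibrated: among the rounds with forecast $p$, the frequency of the event should be close to $p$. In the sequential problem of \citet{FV}, forecasts $p_t\in[0,1]$ are issued for adversarial outcomes $y_t\in\{0,1\}$ and are scored by
\[
\Cal_T=\sum_p\Big|\sum_{t\le T:\,p_t=p}(y_t-p)\Big|.
\]
The classical guarantee is $O(T^{2/3})$. \citet{Dagan} lowered the exponent by an existence argument. \citet{Zhang} made their improvement constructive, with error $O(T^{2/3-\varepsilon})$ in time $O(T^{7/2}\log T)$. \citet{Noarov} and \citet{Zou} then showed that the minimax error is $T^{\gamma^*+o(1)}$ for a constant $\gamma^*$ determined by a combinatorial game. Noarov proved $0.58008<\gamma^*<0.60791$, and attained $\gamma^*$ with logarithmic time per round and $O(T^{1/3})$ space.

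Error and running time are therefore optimal up to factors $T^{o(1)}$, which leaves memory. These forecasters beat $T^{2/3}$ by returning to values at which they have erred and cancelling the error, so they need to remember where their errors lie.
\begin{center}
\emph{\textbf{How much memory does efficient calibration below $T^{2/3}$ require?}}
\end{center}
We give upper and lower bounds.

\begin{theorem}\label{thm:main}
The following guarantees are achieved by Algorithm~\ref{alg:main} against every adaptive adversary, in total time $T\log^{O(1)}T$.
\begin{enumerate}
\item[(a)] For every fixed $\eta>0$ and every $M\ge1$, using $O(MT^\eta)$ bits,
\[
\E[\Cal_T]=O\Big(T^\eta\big(T^{\gamma^*}+(T/M)^{4/5}\big)\Big).
\]
In particular, $O(T^{0.275})$ bits give error $O(T^{\gamma^*+\eta})$, and $O(T^{1/4+\eta})$ bits give error $O(T^{3/5+\eta})$.
\item[(b)] There is $c>0$ such that, for every sufficiently small $\mu>0$, using $O(T^\mu)$ bits, $\E[\Cal_T]=O(T^{2/3-c\mu/\ln(1/\mu)})$.
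\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\mu\ge0$. For every forecaster with $T^\mu$ bits of memory, whatever its running time, some fixed outcome sequence gives $\E[\Cal_T]\ge T^{(2-\mu)/3-o(1)}$.
\end{theorem}

Let $\mu^*$ be the infimum of the memory exponents that allow error $O(T^{\gamma^*+\eta})$ for all $\eta>0$. The previous bounds were $0\le\mu^*\le1/3$. The two theorems give
\[
0.2\le 2-3\gamma^*\le\mu^*\le1-\tfrac54\gamma^*<0.275 .
\]

Like that of \citet{Zhang}, our forecaster wraps a Blackwell-style layer around a routine that is given a surrogate for the mean of $y_t$. The memory saving has two sources. On a grid of $n_0$ values we can afford an error of about $n_0$ at every value. We use this allowance to push the errors to multiples of a common unit, so that $\log^{O(1)}T$ bits describe them all. On finer grids, a weighted sign game limits how quickly uncancelled errors accumulate, and hence the cost of forgetting them. We prove the bound $O(n^{1/4}m^{1/2})$ for this game on $n$ cells and $m$ moves. A self-repelling walk shows that the exponent $1/4$ is sharp, and the same walk drives Theorem~\ref{thm:lower}.

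\subsection{Related Works}

\paragraph{Rates and sign games.}
\citet{QV} introduced sign preservation and the method of replacing each move by a batch of Bernoulli trials. \citet{Dagan} added reuse and the rule of cancelling old error before placing new error. \citet{DF} and \citet{Chen} obtained explicit exponents. Tracking observed residuals, with forecasts kept away from the mean, is due to Chen. The weighted game is from \citet{Noarov} and \citet{Zou}. Our router adapts Zou's choice between signing and descending to a finer grid, and Lemma~\ref{lem:runs} is a dyadic form of Zou's filtering by ages. Combining small weight tables across resolutions is Noarov's idea. Balanced words, used in Section~\ref{sec:lower}, follow the oblivious constructions of Dagan et al.\ and Chen.

\paragraph{Approachability and perturbation.}
Randomizing between two neighbouring values goes back to \citet{Foster}. The potential in Lemma~\ref{lem:pairs} is a perturbed maximum in the style of \citet{KV}. The walk in Lemma~\ref{lem:walk} is that of \citet{TW}. Noarov's lower bound on $\gamma^*$ also uses random walks.

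\paragraph{Memory.}
Memory bounds for prediction with experts were studied by \citet{SWXZ}. Our staircase is reminiscent of the logarithmic method of \citet{BS}. We know of no published memory lower bound for the rate of binary calibration.

\section{Problem Setting}

The horizon $T$ is known and large. An adaptive adversary chooses $y_t$ from the past, without seeing the forecaster's randomness in round $t$. A forecaster has \emph{$M$ bits of memory} if it carries one of at most $2^M$ states from each round to the next. It may use $t$ and fresh randomness for free. Our upper bounds also count working space. They are for a machine with $O(\log T)$-bit words that can draw uniform integers. The notation $\tO$ hides powers of $\log T$ and constants depending on fixed exponents.

Position $t$ of a word $x_1,\dots,x_m$ of integers is a \emph{low record} if $x_s>x_t$ for all $s>t$, and a \emph{high record} if $x_s<x_t$ for all $s>t$. \emph{Weak} records allow equality. Records always refer to the word read so far.

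\begin{definition}[Weighted sign game]
A \emph{weight rule} chooses $w_t>0$ as a function of $x_1,\dots,x_t$. Its \emph{cost} on a word is
\[
\sum_{t\text{ low record}}w_t+\sum_{t\text{ high record}}1/w_t .
\]
A pair $(\alpha,\beta)$ with $0\le\alpha\le\beta$ and $1/2\le\beta<1$ is \emph{admissible} if there is $C$ such that, for all $n,m$, some rule has cost at most $Cn^\alpha m^\beta$ on every word over $[n]$ of length at most $m$.
\end{definition}

\section{Weight Rules}

\subsection{Deterministic Implementation of Weight Rules}

We first show how to pass from weak records to strict ones.

\begin{lemma}\label{lem:runs}
The positions of a word of length at most $2^h$ can be divided online into $4(h+1)$ \emph{classes}, four of each order $i\in\{0,\dots,h\}$, and each class can be cut into consecutive \emph{runs} of equal letters, as follows. Runs of order $i$ have length at most $2^i$. If $t$ is a weak low (high) record, every later position of its class is in the run of $t$ or has a strictly larger (smaller) letter. This takes $O(h)$ machine words and $O(h)$ time per letter.
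\end{lemma}

\begin{proof}
Partition the positions into dyadic blocks. The order of $t$ is the largest $i\le h$ such that $x_t$ is the minimum or the maximum so far in its block of length $2^i$. Its class records $i$, which alternative holds (minimum if both), and the parity of the index of that block. A run is a maximal stretch of a class with one letter and one block. It suffices to store the current minimum and maximum for each $i$, and the current run of each class.

Let $t$ be a weak low record and let $s>t$ have the same class and letter. If their blocks differ, then by parity the block of length $2^{i+1}$ containing $s$ begins after $t$. So $x_s$ is its minimum so far, contradicting the choice of $i$. Within one block the letters of a class are monotone, so $s$ and $t$ are in one run. High records are symmetric.
\end{proof}

The \emph{rank} of a position is its number $1,2,\dots$ within its run.

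\begin{lemma}\label{lem:fast}
Let $(\alpha,\beta)$ be admissible and fix $\eta>0$. For $n,m\le T$ there is a rule of cost $O(T^\eta n^\alpha m^\beta)$ that uses $O(T^\eta)$ bits and $\tO(1)$ amortized time per letter.
\end{lemma}

\begin{proof}
Fix a large constant $k$. For words over $[k]$ with length bound $m'<k^2$, store tables of rules of cost at most $Ck^\alpha m'^\beta$ whose weights are powers of two. For $m'\ge k^2$ use the constant weight $1$, of cost at most $2k\le2m'^\beta$. Call these the \emph{basic rules}. The constant $C\ge2$ does not depend on $k$.

We define a rule $\mathsf R(d,h)$ for at most $2^h$ letters having $d$ digits in base $k$. The rule $\mathsf R(0,h)$ outputs $1$. For $d\ge1$, apply Lemma~\ref{lem:runs} to the leading digits. Call the positions of a run with ranks in $[2^g,2^{g+1})$ a $g$-piece. A class has at most $2^{h-g}$ such pieces. For each class and $g$, a basic rule reads the leading digit of each $g$-piece when it starts and gives the piece a weight. A fresh copy of $\mathsf R(d-1,g)$ reads the remaining digits within the piece. We output the product of the two weights.

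A low record is a low record within its piece. It is also a weak low record of the leading digits, so by Lemma~\ref{lem:runs} its piece is a low record for the basic rule. Let $c(d,h)k^{d\alpha}2^{h\beta}$ be the largest possible total weight of low records. Only classes of order at least $g$ have $g$-pieces, so $c(0,h)\le1$ and
\[
c(d,h)\le4C\sum_{g\le h}(h-g+1)\,c(d-1,g),
\qquad\text{whence}\qquad c(d,h)\le(4C)^d\binom{h+2d}{2d}.
\]
High records are treated in the same way. A class of order $i$ has one current piece, with $g\le i$. By induction, at most $5^d\binom{h+d}{d}$ copies are stored at any time, each in $\tO(1)$ bits.

Take $d=\lceil\log_kn\rceil$ and $h=\lceil\log_2m\rceil$. We have $\binom{h+2d}{2d}\le x^{-h}(1-x)^{-2d}$ for $x=2^{-\eta/4}$. Hence both bounds are $O(T^{\eta/2})$ once $k$ is large. Each letter visits or creates $d+1$ copies, and freeing a copy is charged to its creation.
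\end{proof}

\subsection{Theoretical Guarantees of Weight Rules}

Let $P$ be a finitely supported law on words over $[n]$. For a nonempty word $h$, let $r(h)$, respectively $l(h)$, be the probability that $h$ is a prefix whose last position is a low, respectively high, record. Put
\[
G(P)=\sum_h\sqrt{r(h)l(h)},\qquad U(n,m)=\max_P\sum_h\min\{r(h),l(h)\},
\]
where the maximum is over laws on words of length at most $m$. We use the following known results.

\begin{lemma}[{\citealp{Zou}, Theorems 1 and 4, Section 3.1 and Lemma 6}]\label{lem:zou}
Let $b(a)=\sup_{n\ge2}\log_nU(n,\lfloor n^a\rfloor)$. This supremum is also the limit as $n\to\infty$, and:
\begin{enumerate}
\item[(i)] The minimax expected error against adaptive or oblivious adversaries is $T^{\gamma^*+o(1)}$, where $\gamma^*=\max_{a\ge0}(1+b(a))/(2+a)$.
\item[(ii)] $G(P)\le n^{2\gamma^*-1}m^{\gamma^*}$ if $P$ has mean length $m$.
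\item[(iii)] The function $b$ is concave, $0\le b(a)\le a$, and $a-b(a)\sim a\ln2/\ln(1/a)$ as $a\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pairs}
The pairs $(1/4,1/2)$ and $(2\gamma^*-1,\gamma^*)$ are admissible. So is $(\kappa a/2,\,1-\kappa/2)$ for small $a>0$, where $\kappa=1-b(a)/a$. Moreover, $\gamma^*\le3/5$.
\end{lemma}

\begin{proof}
For the first pair, let $S(0)=0,S(1),\dots,S(n+1)$ be a random walk whose steps equal $j\in\mathbb Z$ with probability $2^{-|j|}/3$. The rule maintains nonrandom integers $Z(0),\dots,Z(n+1)$, initially zero. Put $Y=Z+S$ and, for $x\in[n]$,
\[
\Psi=\E\max_yY(y),\quad A_x=\E\Big(Y(x)-\max_{y<x}Y(y)\Big)_+,\quad A'_x=\E\Big(Y(x)-\max_{y>x}Y(y)\Big)_+ .
\]
Since $Z(0)=Z(n+1)=0$ throughout, telescoping gives $\sum_xA_x\le\Psi$ and $\sum_xA'_x\le\Psi$.

Let $\tau=\sqrt n/m$. On reading $x$, increase $Z(x)$ in unit steps as long as $A_xA'_x<\tau$, and then output $w=\sqrt{A_x/A'_x}$. Neighbouring values of a step have probabilities within a factor $2$, so a unit increase at most doubles each of $A_x,A'_x$. If $Z(x)$ was increased at all, then finally $A_xA'_x<4\tau$.

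The two positive parts defining $A_x$ and $A'_x$ are independent nonnegative integers. The increase of $\max_yY(y)$ is at most their minimum, and hence at most their product. Each letter therefore increases $\Psi$ by at most $4\tau$, and $\Psi\le O(\sqrt n)+4\tau m=O(\sqrt n)$.

After a low record at $x$, no $Z(y)$ with $y\le x$ changes, so $A_x$ keeps its value. Its weight is at most $A_x/\sqrt\tau$, and low records have distinct letters. High records are symmetric. The cost is thus at most $2\Psi/\sqrt\tau=O(n^{1/4}m^{1/2})$.

The expected cost of any rule under $P$ is $\sum_h\big(r(h)w(h)+l(h)/w(h)\big)$. This is convex in $w$ and linear in $P$, and its infimum over $w$ is $2G(P)$. By the minimax theorem, admissibility is equivalent to $G(P)=O(n^\alpha m^\beta)$ for laws of length at most $m$. The second pair is then admissible by Lemma~\ref{lem:zou}(ii). For the third, concavity gives $b(a')\le\kappa a+(1-\kappa)a'$ for all $a'\ge0$, and Cauchy--Schwarz gives $G(P)\le\sqrt{mU(n,m)}$.

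Finally, the first pair gives $b(a)\le\min\{a,1/4+a/2\}$. Lemma~\ref{lem:zou}(i) yields $\gamma^*\le3/5$.
\end{proof}

\section{Algorithm}

Fix $\eta>0$, $M\ge1$ and an admissible pair $(\alpha,\beta)$, and write $\gamma=\gamma^*$. In an implementation these exponents are replaced by slightly larger rationals, at a cost absorbed in $T^\eta$. The target error is
\begin{equation}\label{eq:E}
E=\max\Big\{T^\gamma,\ \big(T^\beta/M^{1-\beta}\big)^{2/(3\beta-\alpha)}\Big\}\le T.
\end{equation}
Let $n_0$ and $N$ be the least powers of two with $n_0^2\ge E$ and $N^2\ge T$. The \emph{levels} are $n=n_0,2n_0,\dots,N$. Put $F(n,m)=\min\{m,\,n^\alpha m^\beta,\,n^{2\gamma-1}m^\gamma\}$ and
\[
m_n=\max\big\{1,\min\{T/n^2,(M/n^\alpha)^{1/\beta}\}\big\},\qquad \tau_n=\lceil n^2m_n\rceil,\qquad Q_n=F(n,m_n).
\]
Then $1\le Q_n\le M$ and $\tau_n\le\tau_{2n}\le4\tau_n$. A surrogate mean $z\in[0,1]$ has \emph{index} $i_n(z)=\lceil nz-1/2\rceil$ at level $n$, so that $|z-i_n(z)/n|\le1/(2n)$.

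\paragraph{Accounts.}
An account $(n,j)$, where $-1\le j\le n+1$, has \emph{report} $p=j/n$ and a \emph{balance} $v$. To \emph{use} it is to forecast $p$, clipped to $[0,1]$, and add $y_t-p$ to $v$. A use changes $v$ by at most $2$. Each account also has two positive integer \emph{monitors} $W^+,W^-$, which are $1$ whenever it is not stored.

The \emph{ledger} is a dictionary of accounts of all levels, in which absent accounts have balance $0$. Level $n_0$ has a second set of accounts, organized as follows.

\paragraph{Ladders.}
There are two ladders, one with the odd $j$ and one with the even $j$. A surrogate $z$ is served by the ladder whose parity differs from that of $i_{n_0}(z)$. Each ladder is split into a \emph{left} side (the smaller $j$) and a \emph{right} side. The two accounts next to the split are the \emph{edges}, and the others are \emph{interior}.

Every account has a \emph{height} $k\ge1$. On each side, heights do not increase toward the edge. The \emph{signed balance} $s$ is $v$ on the left and $-v$ on the right. Let $B=C_0n_0\lceil\ln T\rceil$ for a large integer constant $C_0$. An account is \emph{behind}, \emph{exact} or \emph{ahead} according as $s<kB$, $s=kB$ or $s>kB$.

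Initially only the first account is on the left, and all accounts have height $1$ and signed balance $B$. We store only the split, the boundaries between heights, and the accounts that are not exact.

\paragraph{Router.}
The router turns $z$ into a level and a sign, starting at $n=n_0$. At level $n$ it appends $i_n(z)$ to one of two words, according to its parity, and applies Lemma~\ref{lem:runs} with $h=\lceil\log_2T\rceil$. Each level thus has $O(\log T)$ classes.

If the new position has rank at most $n^2$, the router returns $(n,+)$, and the round is called \emph{short}. Otherwise the rank lies in $(Kn^2,2Kn^2]$ for some $K\in\{1,2,4,\dots\}$. The positions of the run with these ranks form a \emph{$K$-segment}. When a segment starts, its letter is fed to a weight rule attached to its level, its class and $K$. With $w$ the resulting weight, the router does the following throughout the segment:
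\[
\text{return }(n,+)\text{ if }w>\sqrt K;\qquad\text{return }(n,-)\text{ if }w<1/\sqrt K;\qquad\text{otherwise \emph{pass} to level }2n.
\]
Returns of this kind are called \emph{long}. At level $N$ all rounds are short.

Each weight rule restarts after $m=\lceil m_n/K\rceil$ letters. We use the constant weight $1$ or one of two rules from Lemma~\ref{lem:fast}, according to the minimum defining $F(n,m)$. The cost is then $O(T^\eta F(n,m))$. For $m=1$ we use the weight $1$.

\paragraph{Selecting an account.}
Let $i=i_{n_0}(z)$ and consider the ladder serving $z$. The routine $\mathsf{Select}(z)$ follows the first applicable step, with a fixed tie-breaking order.
\begin{enumerate}
\item[S1.] Use a ledger account $(n,j)$ with $v>2$ and $j>i_n(z)$, or with $v<-2$ and $j<i_n(z)$.
\item[S2.] Use an interior ladder account that is behind, and is on the left with $j<i$ or on the right with $j>i$.
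\item[S3.] Use the left edge if it has $j>i$, or the right edge if it has $j<i$.
\item[S4.] (\emph{Placement}.) Call the router, obtaining $(n,\pm)$. If $n>n_0$, use the ledger account $(n,i_n(z)\mp1)$. If $n=n_0$, use the ladder account $i\mp1$, which is an edge. In the latter case, if the round is long and this edge was ahead before the use, also transfer $\pm2/n_0$ from its balance to the ledger account $(n_0,i\mp1)$.
\end{enumerate}
The router's state changes only in placements.

\paragraph{Maintenance.}
Each round ends with the following steps. M2 and M3 are applied to every side.
\begin{enumerate}
\item[M1.] If an edge was used in S3 and now has $s\le-B$, it joins the other side with height $1$.
\item[M2.] If an interior account has $kB-2<s<kB$, \emph{round} $s$ randomly to $kB$ or $kB-4$, preserving its mean.
\item[M3.] If no interior account of the side is behind and two of its accounts of equal height are ahead, \emph{promote} the outermost account of that height by adding $1$ to its height.
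\item[M4.] Every $\tau_n$ rounds, delete all ledger accounts of level $n$. Every $n_0^2$ rounds, delete all ledger accounts with $|v|\le2$.
\end{enumerate}

\paragraph{Choosing the surrogate.}
Let $\sigma(z)=(W^+-W^-)/(2n)$ for the account $(n,j)$ that $\mathsf{Select}(z)$ would use. It is computed by running the routine and undoing its changes. Let $\Phi=1+\sum(W^++W^--2)$, summed over all accounts.

\begin{algorithm}[ht]
\caption{Calibration with small memory}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE If $\sigma(0)\le0$, set $z_t=0$. Otherwise, if $\sigma(1)\ge0$, set $z_t=1$.
\STATE In the remaining case, find by bisection a multiple $z$ of $1/T$ with $\sigma(z)>0\ge\sigma(z+1/T)$. Draw $z_t\in\{z,z+1/T\}$ so that $\E[\sigma(z_t)]=0$.
\STATE Run $\mathsf{Select}(z_t)$, issue the forecast, observe $y_t$ and update the balances.
\STATE For the account $(n,j)$ used, set $W^\pm\gets\big\lceil W^\pm\big(1\pm(y_t-z_t)/(2n)\big)\big\rceil$.
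\STATE If $\Phi\ge T^4$, \emph{abort} and forecast $0$ from now on. Otherwise run M1--M4.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We show that Algorithm~\ref{alg:main} has expected error $\tO(T^\eta E)$, uses $\tO(T^\eta M)$ bits and runs in time $\tO(T)$. The outcomes enter only through the next lemma, which is proved in Section~\ref{sec:noise}.

\begin{lemma}\label{lem:noise}
The algorithm aborts with probability $O(T^{-2})$. Until it does, any $k$ consecutive uses of a level-$n$ account, between which it remains stored, satisfy
\[
\Big|\sum(y_t-z_t)\Big|\le\frac k{2n}+8n\ln T.
\]
\end{lemma}

Aborting contributes $O(1/T)$ to the expected error. The statements below concern the time before any abort.

\subsection{Proof of Calibration Error}

Clipping does not increase the error, because every increment $y_t-p$ is positive when $p<0$ and negative when $p>1$. Transfers preserve the total balance at each report. Hence $\Cal_T$ is at most the sum of three terms: the initial and final absolute balances in the ladders; the absolute total rounding at each ladder account; and the absolute ledger balances at deletion or at time $T$.

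\paragraph{Bound of the ladder terms.}

\begin{lemma}\label{lem:bal}
Every ladder account satisfies $-3B/2\le s\le kB+B/2$.
\end{lemma}

\begin{proof}
Write $n=n_0$ and fix an account $j$. Let its \emph{ceiling} be $kB$ if it is on the left and $B$ if it is on the right. We show by induction on time that $v$ exceeds the ceiling by at most $B/2$. The mirror statement is proved identically, with no short rounds to consider, and the two statements give the lemma.

Consider a maximal stretch of rounds that begin with $v$ above the ceiling. The initial excess is at most $2$. The account stays stored and is not rounded. A promotion or a move to the right ends the stretch, so the ceiling is constant. The possible uses are as follows.
\begin{itemize}
\item Uses with $i_n(z_t)<j$ have $z_t-p\le-1/(2n)$ and no transfer.
\item Long placements of sign $+$ have $z_t-p\le3/(2n)$ and transfer $2/n$ away.
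\item A use as the right edge in S3 happens at most once, since it moves the account to the left or ends the stretch.
\item Short placements have $z_t-p\le3/(2n)$ and index $j+1$.
\end{itemize}
After a short placement the account stays on the left. All later placements in this ladder during the stretch therefore have index at least $j+1$, so the short placements are weak low records. By Lemma~\ref{lem:runs} they occupy one run per class, and there are $O(n^2\log T)$ of them. Lemma~\ref{lem:noise} now bounds the excess by
\[
4+8n\ln T+(2/n)\,O(n^2\log T)\le B/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ladder}
On each side, at most one interior account is behind, and at most one interior account of each height is ahead. All heights are at most $\log_2T+2$. The expected number of roundings is $O(T/B)$.
\end{lemma}

\begin{proof}
By M2, an interior account is used only when $s\le kB-2$. So an account can become ahead only while it is an edge. By Lemma~\ref{lem:bal}, a promoted account is behind by at least $B/2$. It is interior, and it is the only interior account of its side that is behind.

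An edge becomes interior only when another account joins its side. Suppose this is the left side. In that round all left accounts had $j<i$ and S2 did not apply, so no interior left account was behind. By M3 in the previous round, no two left accounts of equal height were ahead. The first sentence follows by induction.

Next we claim that if a side has no account of height at most $k$, then at least $2^k$ rounds pass before an account arrives at height $k+1$. This is clear for $k=0$. For $k\ge1$, a promotion from height $k$ needs two accounts of height $k$ that are ahead. By induction, the outer one takes at least $2^{k-1}$ rounds to arrive at height $k$. When it last became ahead it was the edge. At that time the side had no account of height below $k$ and did not contain the inner account. The inner one therefore takes another $2^{k-1}$ rounds to arrive. This proves the claim. The last step shows that any promotion from height $k$ requires $2^{k-1}\le T$, which bounds the heights.

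Each rounding makes the account exact with probability at least $1/2$, so it suffices to count the successful roundings. Each success ends a spell in which an interior account is behind. Such a spell begins with a promotion or with an application of M1. An account is rounded at most once per use, so moving its balance by $B/2$ takes $\Omega(B)$ uses. A promoted account must move by $B/2$ to become exact. An account must move by $2B$ before each change of side. Hence there are $O(T/B)$ successes.
\end{proof}

The initial and final balances thus total $O(n_0B\log T)=\tO(E)$. The roundings of each account are martingale differences bounded by $4$. By orthogonality and Cauchy--Schwarz over the $n_0+3$ accounts, they contribute $O(\sqrt{n_0T/B})=O(\sqrt T)$ in expectation.

\paragraph{Bound of the ledger term.}
Call a segment of level $n$ \emph{live} if one of its positions is a weak low record and was read in the last $4\tau_n$ rounds.

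\begin{lemma}\label{lem:seg}
At any time, level $n$ has $\tO(T^\eta Q_n)$ live segments with $w\ge1/\sqrt K$. Its live segments with $w>\sqrt K$ have total length $\tO(T^\eta n^2Q_n)$. The same holds for high records, with $1/w$ in place of $w$.
\end{lemma}

\begin{proof}
Fix a class and $K$. Consecutive $K$-segments are separated by at least $Kn^2$ positions. So the last $4\tau_n$ rounds meet at most $10\lceil m_n/K\rceil$ of them, and these belong to $O(1)$ restarts of the weight rule. If $K\ge m_n$, there are $O(1)$ segments, all with $w=1$.

Let $K<m_n$. By Lemma~\ref{lem:runs}, each live segment is a low record for its rule. Their weights therefore total $O(T^\eta F(n,2m_n/K))$. This is $O(T^\eta Q_n/\sqrt K)$, because every exponent of $m$ in $F$ is at least $1/2$. So $O(T^\eta Q_n)$ of them have $w\ge1/\sqrt K$, and $O(T^\eta Q_n/K)$ have $w>\sqrt K$. Each has length at most $Kn^2$. Now sum over classes and $K$.
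\end{proof}

\begin{lemma}\label{lem:ledger}
Put $Q'_n=Q_n+Q_{n/2}$, with $Q_{n_0/2}=0$. At any time, the ledger has $\tO(T^\eta Q'_n)$ accounts of level $n$ with $|v|>2$. Their absolute balances total $\tO(T^\eta nQ'_n)$.
\end{lemma}

\begin{proof}
We treat an account $(n,j)$ with $v>2$; negative balances are handled in the same way. Let $t_0$ be the last round that began with $v\le2$. By M4, it is among the last $\tau_n\le4\tau_{n/2}$ rounds. Step S1 cannot lift the balance above $2$, so round $t_0$ was a placement affecting this account, with index $j\pm1$. By S1, every later placement has $i_n(z_t)\ge j$.

Suppose $n>n_0$. Later placements have $z_t\ge z_{t_0}-2/n$, and so $i_{n/2}(z_t)\ge i_{n/2}(z_{t_0})-1$. Since each word contains indices of one parity, $t_0$ is a weak low record at level $n/2$. It therefore lies in a live segment that passed. If $n=n_0$, then $t_0$ was a long placement of sign $+$, and by parity it lies in a live segment of level $n_0$. In either case one segment accounts for only $O(1)$ values of $j$. Lemma~\ref{lem:seg} gives the count.

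After $t_0$, the account is affected only by uses in S1, with $z_t-p\le-1/(2n)$, and by some number $k$ of placements of sign $+$. Lemma~\ref{lem:noise} gives
\[
v\le4+8n\ln T+2k/n .
\]
These placements have index $j+1$ and are weak low records at level $n$. By Lemma~\ref{lem:runs}, $O(n^2\log T)$ of them are short. The long ones lie in live segments with $w>\sqrt K$, so over all accounts there are $\tO(T^\eta n^2Q_n)$ of them. Summing proves the lemma.
\end{proof}

Every placement that creates a ledger account belongs to a segment, at the preceding level or at level $n_0$. Any $n_0^2$ consecutive rounds meet $\tO(1)$ segments, and each level is emptied at most once in them. Therefore
\begin{equation}\label{eq:create}
\text{any $n_0^2$ consecutive rounds create $\tO(1)$ ledger accounts.}
\end{equation}
Accounts that end with $|v|\le2$ thus contribute $\tO(1+T/n_0^2)=\tO(E)$.

By Lemma~\ref{lem:ledger} and $\tau_n\ge\tau_{n/2}$, the other accounts contribute $\tO\big(T^\eta\sum_n(1+T/\tau_n)\,nQ_n\big)$. For every level, $nQ_n\le(n^2m_n)^\gamma\le(4T)^\gamma$. If $\tau_n<T$, then $m_n\ge(M/n^\alpha)^{1/\beta}$, and
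\[
\frac T{\tau_n}\,nQ_n\le TM^{1-1/\beta}n^{\alpha/\beta-1}\le TM^{1-1/\beta}n_0^{\alpha/\beta-1}\le n_0^2,
\]
where the last step uses \eqref{eq:E}.

\paragraph{Putting all together.}
We have shown that $\E[\Cal_T]=\tO(T^\eta E)$. The logarithms are absorbed by decreasing $\eta$.

For $(\alpha,\beta)=(1/4,1/2)$, the second term of \eqref{eq:E} is $(T/M)^{4/5}$. The two special cases in Theorem~\ref{thm:main}(a) are $M=T^{1-5\gamma^*/4}\le T^{0.2749}$, where we use Noarov's bound $\gamma^*>0.58008$, and $M=T^{1/4}$, where we use $\gamma^*\le3/5$.

For part (b), take $a=\mu/2$, $M=T^a$ and the third pair of Lemma~\ref{lem:pairs}. The second term of \eqref{eq:E} then has exponent
\[
\frac23-\frac{2\kappa a}{3(3\beta-\alpha)}\le\frac23-\frac29\big(a-b(a)\big).
\]
Apply Lemma~\ref{lem:zou}(iii) and take $\eta$ small.

\subsection{Computational cost}

\begin{lemma}
Algorithm~\ref{alg:main} uses $\tO(T^\eta M)$ bits and $\tO(T)$ time.
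\end{lemma}

\begin{proof}
Balances are multiples of $1/N$ and monitors are integers of size $O(T^4)$, so each takes $O(\log T)$ bits. By Lemma~\ref{lem:ladder}, the ladders store $O(\log T)$ boundaries and accounts. The router holds $\tO(1)$ weight rules of $O(T^\eta)$ bits each. By Lemma~\ref{lem:ledger}, M4 and \eqref{eq:create}, the ledger holds $\tO(T^\eta M)$ accounts.

For each level, keep the accounts with $v>2$, with $v<-2$ and with $|v|\le2$ in three search trees. Then $\mathsf{Select}$ takes $\tO(1)$ time, and it is run $O(\log T)$ times per round. Old copies of weight rules are freed only in the run that is not undone. Deletions are charged to creations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

Condition on the past and on $y_t$. The surrogate satisfies $\E[\sigma(z_t)(y_t-z_t)]\le\Phi/T$. Indeed, in the two endpoint cases the product is nonpositive. In the remaining case $\E[\sigma(z_t)]=0$, $|\sigma(z_t)|\le\Phi$, and the two possible surrogates differ by $1/T$.

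The monitor update increases $\Phi$ by at most $\sigma(z_t)(y_t-z_t)+2$, and forgetting an account does not increase it. So $\E\Phi_t\le(1+1/T)\E\Phi_{t-1}+2$, which gives $\E\Phi_t=O(T)$. Markov's inequality and a union bound over $t$ give the abort probability.

Let $\lambda=1/(2n)$. Before an abort, $1\le W^\pm\le T^4$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, any $k$ uses as in the statement satisfy $\pm\lambda\sum(y_t-z_t)-\lambda^2k\le4\ln T$. This proves the lemma and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Memory Lower Bound}\label{sec:lower}

A random nonempty word of bounded length is \emph{$\rho$-balanced} if, conditionally on any prefix, the last position of that prefix is a low record with probability at least $\rho$, and a high record with probability at least $\rho$.

\begin{lemma}\label{lem:walk}
For every $\zeta>0$ there are $n\ge2$, $\rho>0$ and a $\rho$-balanced word over $[n]$ whose mean length $m$ satisfies $\rho^2m\ge n^{1/2-\zeta}$.
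\end{lemma}

\begin{lemma}\label{lem:forget}
Fix $\varepsilon>0$. Suppose a $\rho$-balanced word over $[n]$ has length at most $m$ and mean length at least $m/4$, and put $u=\rho m$. Let $J\ge T^\varepsilon$ be an integer with $J^3n^2m\le T$. For large $T$, every forecaster with $M\le T^{-\varepsilon}u$ bits has expected error at least $T^{-\varepsilon}J^2nu$ on some fixed sequence.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:zou}(i) we may assume $\mu<2-3\gamma$, where $\gamma=\gamma^*$. Fix small $\zeta,\varepsilon>0$.

Substitute an independent copy of one balanced word for each letter of another, and order the pairs of letters lexicographically. This multiplies the alphabet sizes, the mean lengths and the values of $\rho$. Take the first power of the word in Lemma~\ref{lem:walk} whose mean length $\bar m$ satisfies $\rho\bar m\ge T^{\mu+\varepsilon}$. Cut it into consecutive pieces of length at most $m=\lceil\bar m\rceil$. There are at most two pieces in expectation, so some piece, conditioned on being nonempty, has mean length at least $m/4$. That piece is still $\rho$-balanced.

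Write $\lesssim$ for inequality up to a constant depending on $\zeta$. The piece has parameters
\[
T^{\mu+\varepsilon}\le u\lesssim T^{\mu+\varepsilon},\qquad n\le u^3,\qquad T_0:=n^2m\le u^2n^{3/2+\zeta}.
\]
Lemma~\ref{lem:zou}(ii) gives $nu\lesssim T_0^\gamma$. Hence $T_0^2\le(nu)^3un^{2\zeta}\lesssim T_0^{3\gamma}u^{1+6\zeta}$. Since $\mu<2-3\gamma$, it follows that $T_0\le T^{1-4\varepsilon}$ when $\zeta,\varepsilon$ are small. So Lemma~\ref{lem:forget} applies with $J=\lfloor(T/T_0)^{1/3}\rfloor$, and
\[
J^2nu\gtrsim T^{2/3}nu\,T_0^{-2/3}\ge T^{2/3}u^{-1/3-2\zeta}.
\]
Let $\zeta,\varepsilon\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

\paragraph{The walk.}
Give the edges of $\mathbb Z$ integer heights. The \emph{slope} at a vertex is the height to its right minus the height to its left. A walker $X_t$ crosses the lower of its two adjacent edges, breaking ties by a fair coin, and raises that edge by $1$. Initially $X_0=0$ and the slopes are independent. The slope at the walker is a sum of two independent uniform signs, and every other slope is a uniform sign.

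Seen from the walker, this law of the slopes is stationary. Indeed, given a step to the right, the slope at the walker was uniform on $\{-2,0\}$ and becomes a uniform sign, while the next slope becomes uniform on $\{-2,0\}$. A step to the left is symmetric and equally likely.

Suppose the walk stays in $(-R,R)$ until time $\Theta$. Then the number of crossings of any edge is the difference between a sum of at most $2R$ consecutive slopes at time $\Theta$ and the same sum at time $0$. By stationarity, the largest such sum in absolute value has mean $O(\sqrt R)$. So this event has probability $O(R^{3/2}/\Theta)$, and the expected number of vertices visited is $\Omega(\Theta^{2/3})$.

Let $p(s)=\Pr(X_1,\dots,X_s>0)$. The last visit to each vertex is a low or a high record, so this expected number equals $2\sum_{s=0}^\Theta p(s)-1$. Fix $\theta$ slightly above $1/3$. Then $s^\theta p(s)$ is unbounded, and we may choose $\Theta$ arbitrarily large with
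\[
\Theta^\theta p(\Theta)=\max_{s\le\Theta}s^\theta p(s)\ge1.
\]
Put $p=p(\Theta)$ and $n_1=\lceil\Theta p\rceil$. Then $\E\max_{t\le\Theta}|X_t|=O(n_1)$ and $p\ge n_1^{-\theta/(1-\theta)}$.

\paragraph{The word.}
Let $A_t$ be the probability, given the present slopes and a step to the right, that the next $\Theta$ positions all exceed $X_t$. Define $A'_t$ symmetrically. The variable $A_t$ depends only on the slopes strictly to the right of $X_t$, and $A'_t$ only on those strictly to the left. So they are independent, have the same law with mean $2p$, and are independent of whether there is a tie.

Since $\int_p^1\Pr(A_t\ge x)\,dx\ge p$, some $x$ has $x\Pr(A_t\ge x)\ge p/\ln(1/p)$. Call $t<\Theta$ \emph{good} if there is a tie and $A_t,A'_t\ge x$. With $\rho=x/2$, the expected number $g$ of good times satisfies
\[
\rho^2g\ge\frac{\Theta p^2}{8\ln^2(1/p)}\ge n_1^{1/2-\zeta/2},
\]
for $\theta$ close to $1/3$ and $\Theta$ large.

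For $i\ge0$, list $X_t$ over the good times for which $i$ is the least nonnegative integer with $\max_{s\le t}|X_s|<2^in_1$. This selection depends only on the past and the initial slopes. So the list, conditioned on being nonempty, is a $\rho$-balanced word on $2^{i+1}n_1$ letters. It is nonempty with probability $O(2^{-i})$. Since $\sum_i2^{-i/2}<\infty$, for some $i$ its conditional mean length is $\Omega(2^{i/2}g)$. This word has the required property. \qed

\subsection{Proof of Lemma~\ref{lem:forget}}

Put $D=(Jn)^2$ and $L=\lceil\ln T\rceil$. Suppose, for contradiction, that the worst expected error $\mathcal E$ over fixed sequences satisfies
\begin{equation}\label{eq:contra}
\mathcal E\le T^{-\varepsilon}J^2nu=T^{-\varepsilon}Du/n.
\end{equation}
Let $R_t=\sum_{s\le t}(y_s-p_s)\delta_{p_s}$ be the signed measure of residuals. Write $\|\cdot\|$ for total variation and $\|\cdot\|_C$ for total variation on $C$. Intervals are open on the left and closed on the right.

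\paragraph{The adversary.}
Letter $c$ has a \emph{cell} of length $1/(4n)$ centred at $1/4+(c-1/2)/(2n)$. Let $d\in[L^4/\sqrt D,\,2L^4/\sqrt D]$ be a power of two. The first $JmD$ rounds are divided into $J$ \emph{slots} of equal length, each with an independent copy of the word. For each letter, draw $q$ uniformly among the multiples of $d$ in the middle half of its cell, and output a \emph{batch} of $D$ independent Bernoulli$(q)$ outcomes. All other outcomes are $0$. Let $t_j$ be the time at which the word of slot $j$ ends.

Continuing with zeros preserves negative residuals, and continuing with ones preserves positive residuals. Hence $\E\|R\|\le2\mathcal E$ at the start of a slot and at time $t_j$.

For the analysis, independently thin the low records and the high records, so that each batch is \emph{marked} $+$, and marked $-$, with probability exactly $\rho/2$ each, given the prefix. These probabilities are unchanged by conditioning on the play through that batch. Marked batches in a slot have distinct cells. Until the last step we consider one slot $j$.

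\paragraph{Forecasts are close to the mean.}
Let $\Lambda$ be the sum of $|q-p_t|$ over the batches of the slot. For a batch with cell $C$, let $R^{\rm pre}$ and $R^{\rm post}$ be the residuals before and after it. We claim that
\begin{equation}\label{eq:close}
\E\Lambda\le10\mathcal E/\rho,\qquad \E\sum_{\text{batches}}\|R^{\rm pre}\|_C\le14\mathcal E/\rho .
\end{equation}
Let $\Delta_t\ge0$ be the increase, averaged over $y_t$, of $R(p_t)_+$ if $p_t\le q$, and of $R(p_t)_-$ if $p_t>q$. The averaged increase of $\|R\|$ is $2\Delta_t-|q-p_t|$.

Let $\ell$ be the largest mean of a $+$ batch begun so far, and $r$ the smallest mean of a $-$ batch begun so far, initially $\mp\infty$. All current and later means in the word lie in $[\ell,r]$. Given the word, its marks and its means, the process
\[
\sum_{p\le\ell}R(p)_++\sum_{p>r}R(p)_-
\]
is therefore a submartingale until $t_j$. It gains $\Delta_t$ in expectation when the mark is $+$ and $p_t\le q$, or the mark is $-$ and $p_t>q$. So $(\rho/2)\E\sum\Delta_t\le2\mathcal E$, which gives the first claim.

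For the second claim, instead move $\ell$ to the right end of the cell when a $+$ batch ends, and $r$ to the left end when a $-$ batch ends. The jumps of the resulting submartingale give $(\rho/2)\E\sum\|R^{\rm post}\|_C\le2\mathcal E$. Finally, $\E\sum\|R^{\rm pre}\|_C\le\E\sum\|R^{\rm post}\|_C+\E\Lambda$.

\paragraph{A batch leaves a trace.}
Let $I_-=(q-d,q]$ and $I_+=(q,q+d]$. Let $\mathcal I(q)$ consist of $I_\pm$ and the dyadic intervals $I$ in the cell with $d\le|I|\le\operatorname{dist}(q,I)\le3|I|$. These $O(L)$ intervals cover all points within $1/(32n)$ of $q$. Put $Y=R^{\rm post}-R^{\rm pre}$ and $\vartheta(I)=D|I|/L^5$. A \emph{trace} is an $I\in\mathcal I(q)$ with $|Y(I)|\ge\vartheta(I)$.

Condition on the past and on $q$, and suppose that $\sum|q-p_t|$ over the batch has mean at most $D/(nL)$. By \eqref{eq:contra}, \eqref{eq:close} and Markov's inequality, this holds for all but $o(m)$ batches in expectation. We show that the probability $\pi$ of a trace is then at least $L^{-5}$.

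By Azuma's inequality, $|\sum_{p_t\in I}(y_t-q)|\le L\sqrt D$ for all $I\in\mathcal I(q)$, except with probability $T^{-2}$. On this event, any $I\ne I_\pm$ that receives $D/L^2$ forecasts is a trace. So the number $k$ of forecasts outside $I_-\cup I_+$ has $\E k\le D(\pi+O(1/L))$.

Let $\lambda$ be the expected sum of $|q-p_t|$ over the forecasts in $I_-\cup I_+$. Then $\E[Y(I_-)-Y(I_+)]=\lambda$. The sum of $y_t-q$ over the batch has mean absolute value at least $c_1\sqrt D$, for an absolute $c_1>0$. Its part from the $k$ outside rounds has second moment at most $\E k$. So $\E|Y(I_-)+Y(I_+)|\ge c_1\sqrt D-\sqrt{\E k}-\lambda$. Adding, and using $|Y(I_\pm)|\le Dd+L\sqrt D$ on the event above, we get
\[
c_1\sqrt D-\sqrt{\E k}\le2\,\E\big[|Y(I_-)|+|Y(I_+)|\big]\le O(\sqrt D/L)+O(\pi L^4\sqrt D).
\]
This forces $\pi\ge L^{-5}$.

Select one trace in each batch that has one, and call the batch \emph{successful} if its mark is the sign of $Y(I)$. The slot has $\Omega(u/L^5)$ successful batches in expectation.

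\paragraph{Most traces are forgotten.}
Let $H_j$ be the conditional expectation of $R_T$ given everything through $t_j$, and let $H_0=\E R_T$. Then $H_j=R_{t_j}+g$, where the signed measure $g$ depends only on $t_j$ and on the forecaster's state at that time. Given the word, $g$ takes at most $2^M$ values. Also $\E\|H_j\|\le\mathcal E$, and so $\E\|g\|\le3\mathcal E$.

For a signed measure $\nu$, call $q$ \emph{$\nu$-bad} if $|\nu(I)|\ge\vartheta(I)/10$ for some $I\in\mathcal I(q)$. An interval $I$ belongs to $\mathcal I(q)$ for a fraction $O(n|I|)$ of the possible $q$. Summing over the $O(L)$ lengths, the fraction of $\nu$-bad $q$ in a cell $C$ is at most $\chi\|\nu\|_C$, where $\chi=O(nL^6/D)$.

By \eqref{eq:close}, the expected number of marked batches that are $R^{\rm pre}$-bad is $O(\chi\mathcal E)$. Now condition on the word and its marks. For fixed $\nu$, the number $N_\nu$ of marked $\nu$-bad batches is a sum of independent indicators. Its mean is at most $\chi\|\nu\|$, because the cells are distinct. In particular, $\E N_{H_{j-1}}\le\chi\mathcal E$. Moreover, $\E\exp(N_\nu-2\chi\|\nu\|)\le1$. Summing this over the possible values of $g$ and applying Jensen's inequality gives
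\[
\E N_g\le M+6\chi\mathcal E .
\]
By \eqref{eq:contra}, all three counts are $O(T^{-\varepsilon}L^6u)$.

After a $+$ batch, all later means of the word exceed every point of its cell by at least $1/(4n)$. By Hoeffding's lemma, $\exp\big(-(2/n)\sum_{p_t\in I}(y_t-p_t)\big)$ is a supermartingale over those later rounds. They therefore reduce $R(I)$ by at most $nL\le\vartheta(I)/10$, except with probability $T^{-2}$. Batches marked $-$ are symmetric.

Now $H_j(I)$ is the sum of $Y(I)$, $R^{\rm pre}(I)$, the later change, and $g(I)$. Hence, in expectation, $\Omega(u/L^5)$ distinct dyadic intervals satisfy
\[
|H_{j-1}(I)|\le\vartheta(I)/10\qquad\text{and}\qquad|H_j(I)|\ge\vartheta(I)/2 .
\]

\paragraph{Putting all together.}
Each $|H_j(I)|$ is a submartingale in $j$. By Doob's upcrossing inequality, it makes such a crossing $O(\E|R_T(I)|/\vartheta(I))$ times in expectation. Sum over the dyadic intervals of the $O(L)$ lengths, and use $\vartheta(I)\ge Jn/L$. This gives
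\[
Ju/L^5=O\big(L^2\mathcal E/(Jn)\big).
\]
Thus $\mathcal E=\Omega(J^2nu/L^7)$, contradicting \eqref{eq:contra}. \qed

\section{Discussion}

The optimal calibration exponent can be reached with polynomially less memory than was previously known, and polynomial memory is necessary for any exponent below $2/3$. We have not determined the exact tradeoff. For large $M$, the gap is between $T^{2/3}M^{-1/3}$ and $(T/M)^{4/5}$, which leaves $\mu^*$ in an interval of length $(7\gamma^*-4)/4\le0.05$. Near the barrier, the saving in the exponent from $T^\mu$ bits is determined up to a factor $O(\ln(1/\mu))$. Our time per round is amortized and polylogarithmic, whereas that of \citet{Noarov} is logarithmic in the worst case. Our tables also have a size that depends on $\eta$ and is large, so the gains are asymptotic.

\end{document}
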